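# Join-Distinct Estimation over Update Streams by Counting Branching Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A `Join-Distinct` query asks for the number $m$ of distinct $(A,C)$ pairs in the join of two relations $R(A,B)$ and $S(B,C)$. Ganguly, Garofalakis, Kumar and Rastogi (PODS 2005) stated space and update-time bounds for estimating $m$ when the relations arrive as separate streams of insertions and deletions, with nonnegative net frequencies. Their synopsis is sized by a data-dependent parameter $e(p)$, the expected ratio of neighborhood size to join support in a random sample of pairs. We take the pairs in that sample to be chosen independently.

Given an upper bound on $e(p)$, we obtain these bounds by a short, self-contained proof, and save a factor of $\log(1/\delta)$ in space for failure probability $\delta$. The proof rests on the fact that a binary tree has one more leaf than it has branching nodes. Our estimator differs from the original one. Some change is necessary, since we show that the original procedure, as printed, fails on an input in which $R$ has one tuple.

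## 1. INTRODUCTION

Monitoring applications often have to correlate two data streams that are too large to store. Each stream is summarized as it passes, and queries are answered later from the summaries. A basic query of this kind is the size of a join after projection and duplicate elimination,
$$m=|\pi_{A,C}(R(A,B)\bowtie S(B,C))|.$$
For example, if $R$ and $S$ list the currently active links in two layers of a network, then $m$ is the number of endpoint pairs connected through both layers.

It helps to view the result as a set of points in a grid, with a row for each $A$-value and a column for each $C$-value. Separate summaries of $R$ and $S$ can test whether a *rectangle*, that is, a set of rows times a set of columns, contains a point. The difficulty is to turn such tests into a count, because points that share a row or column enter a random rectangle in a correlated way.

**Prior Work.** Ganguly et al. [8] studied this problem over update streams, building on the distinct-counting method of Flajolet and Martin [5, 2]. Their main result [8, Theorem 4.2] asserts an $(\epsilon,\delta)$-estimate of $m$ with
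$$\text{space } O(s_1s_2\log^3M\log N)\quad\text{and update time } O(s_1\log M), \tag{1}$$
where $s_1=\Theta(e(p)\log(1/\delta)/\epsilon)$ and $s_2=\Theta(\log(1/\delta)/\epsilon^3)$. Here $M$ bounds the domain sizes, $N$ bounds the relation sizes, and $e(p)$ is defined in Section 4.1. Their argument uses a theorem on composable hash functions, a set-intersection estimator imported from [9], and a comparison of $e(\cdot)$ at different sampling rates whose proof is deferred to a technical memorandum.

Amossen, Campagna and Pagh [3] analyze a simpler sketch that stores sampled rows and columns in full. Its space bound is incomparable to (1). For instance, when $R=S=[n]\times[n]$ we have $e(p)=1$, while their Theorem 4 calls for samples of order $n/\epsilon^2$.

Counting with *exact* rectangle tests has been studied under the name of bipartite independent set queries. Beame et al. [4] obtain a coarse estimate from rectangles of equal area and varying shape, an idea we also use. Addanki, McGregor and Musco [1] obtain relative error $\epsilon$ with $\tilde O(\epsilon^{-5}\log^5n)$ non-adaptive queries, through degree estimation and iterative refinement.

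The counting idea closest to ours is due to Uznański [11, Lemma 3.1]. He estimates the size of a single set by placing it in a randomly permuted binary tree and sampling nodes whose two children both have odd counts. We use nonemptiness in place of parity and work in a product of two trees. The resulting sum resembles the combination technique for sparse grids [10].

**Our Contributions.**

- **A Counting Identity for Rectangle Tests.** Up to an error bounded by counting collisions of two points, $m$ is a monotone function of the outcomes of rectangle tests (Lemma 3.1). The proof is a telescoping sum. Monotonicity lets us treat all test errors at once, by discarding the points that the tests might miss.

- **A Short Proof of the Bounds (1).** Given an upper bound on $e(p)$, our estimator meets both bounds and saves a factor of $\log(1/\delta)$ in space (Theorem 4.2). The proof needs no composable hash functions, no estimates of intersection sizes, and no comparison between sampling rates. Apart from elementary probability, its only outside ingredient is a static dictionary, used for the update time.

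- **A Correction.** The procedure JDEstimator of [8] does not satisfy the guarantee stated for it (Section 4.3). What we prove is therefore that guarantee, on all inputs and within the same resources, for a different estimator.

## 2. PRELIMINARIES

This section fixes the model and describes the summary used to test a rectangle.

### 2.1 Stream Model and Problem Formulation

The attributes $A,B,C$ range over $[M_A],[M_B],[M_C]$, where $[n]=\{0,\dots,n-1\}$. Let $M=\max\{M_A,M_B,M_C,2\}$. An update adds a positive or negative integer to the frequency of one tuple. At query time all frequencies are nonnegative, and they sum to at most $N\ge2$ in each relation. The streams do not depend on the algorithm's random choices. Logarithms are to base 2. Memory accesses and integer or finite-field operations on $O(\log(MN))$ bits take unit time.

We call $A$-values *rows* and $C$-values *columns*. For a row $a$, let $\Gamma(a)$ be the set of $b$ such that $(a,b)$ has positive frequency in $R$. Define $\Gamma(c)$ from $S$ in the same way, and extend $\Gamma$ to sets of rows or columns by taking unions. Put
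$$w(a,c)=|\Gamma(a)\cap\Gamma(c)|,\qquad J=\{(a,c):w(a,c)\ge1\},\qquad m=|J|.$$
An *$(\epsilon,\delta)$-estimate* is a value $\hat m$ with $\Pr[|\hat m-m|\le\epsilon m]\ge1-\delta$.

### 2.2 A Summary for the Join Attribute

We use a variant of the 2-level hash sketch [9], with the three-counter singleton test of Ganguly [7].

Let $D=\lceil\log\min\{M,2N\}\rceil+1$. Independently choose $s$ pairwise independent hash functions from $[M_B]$ to uniform $D$-bit strings. Truncated random affine maps over a binary field suffice, and take $O(\log M)$ bits each. Each function $h$ defines $D$ *buckets*: the $t$-th consists of those $b$ for which the first 1 of $h(b)$ is in position $t$. A given $b$ lies in it with probability $2^{-t}$.

**Maintenance.** For a set $X$ of rows, let $f(b)$ be the total frequency of the tuples $(a,b)$ with $a\in X$. The *summary* of $X$ holds three counters for every bucket $Z$:
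$$\mu_i=\sum_{b\in Z}f(b)\,b^i,\qquad i=0,1,2.$$
Sets of columns are summarized likewise, with the same buckets. An update to a summary takes $O(s)$ time. Counters are kept modulo a power of two just above $NM^2$. Since $D=O(\min\{\log M,\log N\})$, a summary takes $O(sD\log(MN))=O(s\log M\log N)$ bits.

**Testing.** We have
$$\mu_0\mu_2-\mu_1^2=\sum_{b<b'\text{ in }Z}f(b)f(b')(b-b')^2.$$
So $Z\cap\Gamma(X)$ is a singleton exactly when $\mu_0>0$ and $\mu_0\mu_2=\mu_1^2$, and its element is then $\mu_1/\mu_0$. From the summaries of a row set $X$ and a column set $Y$ we can therefore compute
$$\hat\tau(X,Y)=\begin{cases}1&\text{if } Z\cap\Gamma(X)=Z\cap\Gamma(Y)=\{b\}\text{ for some bucket }Z\text{ and some }b,\\0&\text{otherwise.}\end{cases}$$
If $\hat\tau(X,Y)=1$, then $X\times Y$ meets $J$. The next lemma will control errors in the other direction.

**Lemma 2.1.** *Fix $\emptyset\ne I\subseteq W\subseteq[M_B]$ with $|W|\le2N$. Except with probability at most $8|W|/(s|I|)$, some bucket $Z$ satisfies $Z\cap W=\{b\}$ with $b\in I$.*

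**Proof:** Choose $t\le D$ with $2|W|\le2^t<4|W|$. By pairwise independence and a union bound, the $t$-th bucket of one hash function succeeds with probability at least $|I|2^{-t}(1-|W|2^{-t})\ge x$, where $x=|I|/(8|W|)$. All $s$ functions fail with probability at most $(1-x)^s\le1/(sx)$. ∎

## 3. SYNOPSIS STRUCTURE AND ESTIMATION ALGORITHM

We first say which sets are summarized, and then show how to count from their tests. The parameters $s$, $K$ and $\eta$ are fixed in Section 4.1.

### 3.1 The Stream Synopsis

Let $k_A=\lceil\log M_A\rceil$, $k_C=\lceil\log M_C\rceil$ and $k=k_A+k_C$. Give row $a$ the $k_A$-bit label $\alpha a+\beta$, where $\alpha\ne0$ and $\beta$ are independent and uniform in $\mathrm{GF}(2^{k_A})$. (If $k_A=0$, the label is empty.) The *row tree* is the complete binary tree of label prefixes. It has $2^i$ nodes at depth $i$, and each node stands for the set of rows, possibly empty, whose labels have that prefix. The *column tree*, of depth $k_C$, is built independently in the same way.

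The difference of two labels is a uniform nonzero field element. Hence, in either tree,
$$\text{two distinct values share a depth-}i\text{ node with probability at most }2^{-i},\text{ and never share a leaf.} \tag{2}$$

Before the streams begin, draw $K$ uniform nodes $X_{i,1},\dots,X_{i,K}$ at each depth $i$ of the row tree, and $K$ uniform nodes $Y_{j,1},\dots,Y_{j,K}$ at each depth $j$ of the column tree. The draws, the trees and the buckets are all independent. The synopsis holds the summaries of the drawn nodes and of their siblings. A node needed several times has only one summary.

**Maintenance.** We index the stored nodes by the dictionary of Fredman, Komlós and Szemerédi [6], which holds a fixed set of $n$ one-word keys in $O(n)$ words and answers lookups in constant worst-case time. A row or column belongs to just one node at each depth. An update therefore changes at most $k+1$ summaries and takes $O(s\log M)$ time, whatever the value of $K$.

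### 3.2 The Join-Distinct Estimator

**Counting with Rectangles.** Fix a *scale* $\ell\in\{0,\dots,k\}$. A *cell* of scale $\ell$ and *shape* $j$ is a pair $(X,Y)$, where $X$ is a row node of depth $\ell-j$ and $Y$ is a column node of depth $j$. The shapes run from $j_0=\max\{0,\ell-k_A\}$ to $j_1=\min\{\ell,k_C\}$. The $2^\ell$ cells of each shape partition the grid.

Given a $0/1$-valued function $\tau$ on cells, define the *score* of a cell of shape $j$ by
$$\sigma_\tau(X,Y)=\begin{cases}\tau(X,Y)&\text{if }j=j_0,\\ \tfrac12\,\tau(X,Y)\,\tau(X,Y')&\text{if }j>j_0,\end{cases}$$
where $Y'$ is the sibling of $Y$. Let $F_\ell(\tau)$ be the total score of all cells of scale $\ell$. Scores lie in $[0,1]$, and $F_\ell$ is nondecreasing in $\tau$. For $H\subseteq J$, let $\tau_H(X,Y)$ indicate whether $X\times Y$ meets $H$.

**Lemma 3.1.** *There are random variables $\Delta_\ell$, determined by $J$ and the two trees, with $\mathbf E[\Delta_\ell]\le(k+1)m^22^{-\ell}$ and $\Delta_k=0$, such that*
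$$\big|F_\ell(\tau_H)-|H|\big|\le\Delta_\ell\qquad\text{for all }H\subseteq J\text{ simultaneously.}$$

**Proof:** For each unordered pair of distinct points $(a,c),(a',c')\in J$, count the following *collisions*, and let $\Delta_\ell$ be the total:

1. $a=a'$, and $c,c'$ share a node of depth $j_1=\min\{\ell,k_C\}$.
2. $a\ne a'$, and they share a node of depth $\ell-j_0=\min\{\ell,k_A\}$.
3. $a\ne a'$ share a node of depth $\ell-j$, and $c\ne c'$ share a node of depth $j-1$. This is counted once for each such $j$ with $j_0<j\le j_1$.

By (2), types 1 and 2 each have probability at most $2^{-\ell}$. Type 3 has probability at most $2^{1-\ell}$ for each $j$. So $\mathbf E[\Delta_\ell]\le\binom m2(2k+2)2^{-\ell}$. When $\ell=k$, types 1 and 2 require a shared leaf and type 3 has no admissible $j$, so $\Delta_k=0$.

*One row.* Let $H_a$ be the part of $H$ in row $a$, and let $n_j$ be the number of depth-$j$ column nodes that it occupies. Under $\tau_{H_a}$, shape $j_0$ has total score $n_{j_0}$. The total score of a shape $j>j_0$ is the number of depth-$(j-1)$ nodes with both children occupied, which is $n_j-n_{j-1}$. The sum telescopes to
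$$F_\ell(\tau_{H_a})=n_{j_1}.$$
This differs from $|H_a|$ by at most the number of type 1 collisions in row $a$.

*Adding the rows.* It remains to compare the scores under $\tau_H$ with the sums over $a$ of the scores under $\tau_{H_a}$.

Suppose that $H$ occupies $r$ rows of a cell of shape $j_0$. The two quantities are $\min\{r,1\}$ and $r$. They differ by at most $\binom r2$, and the cell contains at least that many type 2 collisions.

For $j>j_0$, take sibling cells $(X,Y)$ and $(X,Y')$ together. The first quantity is 1 if $H$ meets both cells, and 0 otherwise. The second is the number $r$ of rows $a$ for which $H_a$ meets both. Any two points in different rows and opposite cells form a type 3 collision for this $j$. If $r\ge1$, the difference is $r-1$ and there are at least $\binom r2\ge r-1$ such collisions. If $r=0$, the difference is 0 unless $H$ meets both cells, in which case it is 1 and there is at least one such collision.

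Cells of one shape are disjoint, so no collision is charged twice. ∎

**The Estimator.** We estimate $F_\ell(\hat\tau)$ from the drawn cells, and use the largest scale at which enough score is observed.

> **procedure** BranchEstimator
>
> 1. **for** $\ell:=k$ **downto** $0$ **do**
> 2. $\qquad\displaystyle \hat m_\ell:=\frac{2^\ell}{K}\sum_{j=j_0}^{j_1}\sum_{t=1}^K\sigma_{\hat\tau}(X_{\ell-j,t},Y_{j,t})$
> 3. $\qquad$**if** $\hat m_\ell\ge\eta2^\ell$ **then return** $\hat m_\ell$
> 4. **return** $0$

## 4. ANALYSIS

We define $e(p)$, show that it bounds the number of points the tests can miss, and deduce the main theorem. We then return to the original procedure.

### 4.1 Notation

Let $0<\epsilon<1$. If $m=0$, every test gives 0 and the estimator is exact, so assume $m\ge1$. Put $p=\epsilon/m$, and let $S_p$ contain each pair of $[M_A]\times[M_C]$ independently with probability $p$. (Independence is our reading of the definition in [8], which specifies the inclusion probability.) Following [8], set
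$$U_p=\Big|\bigcup_{(a,c)\in S_p}\big(\Gamma(a)\cup\Gamma(c)\big)\Big|,\qquad T_p=\Big|\bigcup_{(a,c)\in S_p}\big(\Gamma(a)\cap\Gamma(c)\big)\Big|,$$
$$e(p)=\mathbf E\big[U_p/T_p\mid T_p\ge1\big].$$
As in [8], the synopsis is sized in advance from this quantity. Given a bound $\bar e\ge e(p)\ge1$, we take
$$\theta=\frac{\epsilon}{512},\qquad \eta=\frac{\theta}{32(k+1)},\qquad K=\Big\lceil\frac1{\eta\theta^2}\Big\rceil,\qquad s=\Big\lceil\frac{120\,\bar e}{\theta}\Big\rceil .$$

For the analysis only, let $\lambda$ be the largest scale with $2^\lambda\le m/(2\eta)$. Then
$$\lambda=k\qquad\text{or}\qquad m2^{-\lambda}<4\eta. \tag{3}$$
In either case, Lemma 3.1 gives $\mathbf E[\Delta_\ell]\le\theta m$ for every $\ell\ge\lambda$.

Let $X(a)$ be the row node of depth $\max\{0,\lambda-k_C\}$ containing $a$, and let $Y(c)$ be the column node of depth $\max\{0,\lambda-k_A\}$ containing $c$. Every cell of scale at least $\lambda$ that contains $(a,c)$ lies inside $X(a)\times Y(c)$. Call $(a,c)\in J$ *visible* if some bucket meets
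$$W(a,c)=\Gamma(X(a))\cup\Gamma(Y(c))$$
in exactly one value, and that value belongs to $\Gamma(a)\cap\Gamma(c)$. This one bucket makes $\hat\tau=1$ on every cell of scale at least $\lambda$ containing $(a,c)$. Writing $V$ for the set of visible points, we thus have
$$\tau_V\le\hat\tau\le\tau_J\qquad\text{on all cells of scale at least }\lambda. \tag{4}$$

### 4.2 Accuracy and Space-Usage Analysis

**Lemma 4.1.** $\mathbf E\,|J\setminus V|\le2\theta m$.

**Proof:** Let $Q$ be the union of the sets $\Gamma(a')\cup\Gamma(c')$ over $(a',c')\in S_p\setminus J$. For $(a,c)\in J$, put $u(a,c)=\mathbf E\,|\Gamma(a)\cup\Gamma(c)\cup Q|$.

The event $S_p\cap J=\{(a,c)\}$ is independent of $Q$ and has probability $p(1-p)^{m-1}\ge p/3$. On this event, $T_p=w(a,c)$ and $U_p=|\Gamma(a)\cup\Gamma(c)\cup Q|$. These events are disjoint and $\Pr[T_p\ge1]\le mp$, so
$$\sum_{(a,c)\in J}\frac{u(a,c)}{w(a,c)}\le3m\,e(p). \tag{5}$$

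Now fix $(a,c)\in J$. Every row $a'\ne a$ satisfies
$$\Pr[a'\in X(a)]\le 8\eta M_C/m\le pM_C/2. \tag{6}$$
Indeed, if $\lambda=k$ then $X(a)$ is a leaf. Otherwise the probability is at most $2^{k_C-\lambda}\le2M_C2^{-\lambda}$, and (3) applies.

Call a row *dense* if it holds more than $M_C/2$ points of $J$. There are at most $2m/M_C$ dense rows. By (6), $X(a)\setminus\{a\}$ contains one with probability at most $16\eta$.

Let $X^\circ$ be the set of non-dense rows in $X(a)\setminus\{a\}$. Suppose that $b$ lies in $\Gamma(a')$ for exactly $n$ non-dense rows $a'$ of the grid. Those rows hold at least $nM_C/2$ pairs outside $J$, and sampling any of these pairs puts $b$ in $Q$. Hence, by (6),
$$\Pr[b\in\Gamma(X^\circ)]\le\min\{1,\,pnM_C/2\}\le2\big(1-\exp(-pnM_C/2)\big)\le2\Pr[b\in Q].$$
Summing over $b$ gives $\mathbf E|\Gamma(X^\circ)|\le2u(a,c)$. The same argument applies to columns, with $M_A$ in place of $M_C$ and a corresponding set $Y^\circ$.

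Outside an event of probability at most $32\eta$, the set $W(a,c)$ therefore equals $\Gamma(a)\cup\Gamma(c)\cup\Gamma(X^\circ)\cup\Gamma(Y^\circ)$. The latter set has expected size at most $5u(a,c)$. Applying Lemma 2.1 conditionally on the trees gives
$$\Pr[(a,c)\notin V]\le32\eta+\frac{40\,u(a,c)}{s\,w(a,c)}.$$
By (5), the sum over $J$ is at most $32\eta m+120\,m\,e(p)/s\le2\theta m$. ∎

**Error at One Scale.** Let $\ell\ge\lambda$. By (4), monotonicity, and Lemma 3.1 applied to $V$ and $J$,
$$|V|-\Delta_\ell\le F_\ell(\hat\tau)\le m+\Delta_\ell .$$
So $\mathbf E|F_\ell(\hat\tau)-m|\le3\theta m$, and in particular $\mathbf E[F_\ell(\hat\tau)]\le2m$.

Condition on the trees and buckets, which fixes $\hat\tau$ on all cells, stored or not. Then $\hat m_\ell$ is a sum of independent terms in $[0,2^\ell/K]$. Its mean is $F_\ell(\hat\tau)$, so its variance is at most $2^\ell F_\ell(\hat\tau)/K$. Removing the conditioning, and using Cauchy–Schwarz and $2^\lambda\le m/(2\eta)$, we get
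$$\mathbf E|\hat m_\ell-m|\le3\theta m+\sqrt{2^{\ell+1}m/K}\le4\theta m\,2^{(\ell-\lambda)/2}. \tag{7}$$

**Choice of Scale.** By (7), the sum $\sum_{\ell\ge\lambda}2^{\lambda-\ell}|\hat m_\ell-m|$ has expectation at most $16\theta m=\epsilon m/32$. By Markov's inequality, with probability at least $3/4$,
$$|\hat m_\ell-m|\le2^{\ell-\lambda}\,\epsilon m/8\qquad\text{for all }\ell\ge\lambda. \tag{8}$$
Assume (8). Scale $\lambda$ passes the test in Step 3, since $\hat m_\lambda\ge m/2\ge\eta2^\lambda$. Any scale $\ell\ge\lambda+3$ fails it, since then $\lambda<k$ and (3) gives
$$\hat m_\ell\le m+2^{\ell-\lambda}m/8\le2^{\ell-\lambda}m/4<\eta2^\ell .$$
The procedure thus stops at scale $\lambda$, $\lambda+1$ or $\lambda+2$, where (8) bounds its error by $\epsilon m/2$. By the Chernoff bound, the median of $O(\log(1/\delta))$ independent copies is an $(\epsilon,\delta)$-estimate.

**Space and Time.** One copy stores $O(K(k+1))=O(\epsilon^{-3}\log^2M)$ summaries of $O(s\log M\log N)$ bits each. This dominates the space for the hash functions, the lists of drawn nodes and the dictionary. An update takes $O(s\log M)$ time per copy. Since $s=O(\bar e/\epsilon)$, we have proved the following.

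**Theorem 4.2.** *Let $0<\epsilon<1$, $0<\delta\le1/2$ and $\bar e\ge1$. In the model of Section 2.1, the synopses for $O(\log(1/\delta))$ copies of* BranchEstimator *can be maintained separately on the two streams, with shared random choices, using*
$$O\Big(\frac{\bar e\,\log(1/\delta)}{\epsilon^4}\,\log^3M\,\log N\Big)\text{ bits}\qquad\text{and}\qquad O\Big(\frac{\bar e\,\log(1/\delta)}{\epsilon}\,\log M\Big)\text{ time per update}$$
*in total. The median of their outputs is $0$ if $m=0$. It is an $(\epsilon,\delta)$-estimate of $m$ whenever $m\ge1$ and $e(\epsilon/m)\le\bar e$.* ∎

With $\bar e=\Theta(e(p))$, the space is $O(s_1s_2\log^3M\log N/\log(1/\delta))$ and the update time is $O(s_1\log M)$. This gives both bounds in (1).

### 4.3 Further Discussion: The Original Procedure

The following example shows why the estimator had to change. It plays no part in the proof above.

JDEstimator [8, Figures 4 and 5] assigns each row and each column a level, the position of the least significant 1-bit of a uniform hash value. In each of $s_2$ bitmaps, bit $j$ can be set only if some point of $J$ has both levels at least $j$. The procedure looks for an index $j$ at which the fraction $\phi$ of set bits lies in $[(1-2\epsilon)\epsilon/8,\,(1+\epsilon)\epsilon]$, and returns $\phi\,4^{j+1}/2$. If there is no such index, it reports failure.

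Take $R=\{(0,0)\}$, $S=\{0\}\times[m]$ and $\epsilon\le1/4$. There is only one $B$-value, so $e(p)=1$. Let $j^*$ be the least integer with $2^{j^*}\ge160/\epsilon$. Row 0 has level at least $j^*$ with probability at most $\epsilon/160$. By Markov's inequality, with probability at least $9/10$ this happens in less than an $\epsilon/16$ fraction of the bitmaps.

In that case no index $j\ge j^*$ is accepted. The procedure either reports failure or returns at most $\epsilon4^{j^*}<320^2/\epsilon$. This bound does not depend on $m$, $s_1$ or $s_2$, so the guarantee fails for large $m$.

The faulty step is the lower bound in inequality (2) of [8]. It treats the events that different points reach a given bitmap position as pairwise independent, which is false for points in one row. In Lemma 3.1, the dependence within a row is absorbed by the telescoping sum.

## 5. EXTENSIONS

**Distributed Streams.** All counters are linear in the tuple frequencies. Sites that share their random choices can summarize parts of a stream and add the results, and Theorem 4.2 applies to the sum.

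**Exact Rectangle Tests.** Let $J$ be the edge set of a bipartite graph with known sides of size at most $M$, and suppose an oracle supplies $\tau_J$. The analysis applies with $\hat\tau=\tau_J$ and $V=J$, and Lemmas 2.1 and 4.1 are not needed. It estimates $|J|$ to relative error $\epsilon$, with probability at least $3/4$, from at most $2K(k_A+1)(k_C+1)=O(\epsilon^{-3}\log^3M)$ non-adaptive queries.

## 6. CONCLUSIONS

We have proved the `Join-Distinct` upper bounds stated in [8], using a new estimator sized by the same parameter $e(p)$. Branching nodes count the points of each row, a collision count shows that the rows nearly add up, and monotonicity absorbs the errors of the tests. We have not optimized the constants or evaluated the estimator experimentally.
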